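\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}
\title{A Sharp Antenna Threshold for Distributed Dynamic Beam-forming on Generic, Slowly Varying Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network of $B\ge2$ base stations with $N_T$ antennas each must meet signal to interference and noise ratio (SINR) targets at minimum power while the channel moves by at most $\delta$ per time slot. Each station knows its own current channels and learns the others one slot late. Maros and Jald\'en showed that one iteration per slot of the alternating direction method of multipliers (ADMM) tracks the optimum for small $\delta$, if the targets may be missed slightly. We determine how small the worst-case loss of a deterministic scheme can be, where the loss is the larger of the excess power and the SINR shortfall. With $U\le N_T$ users per cell, at almost every feasible channel and as $\delta\to0$, the answer is $\Theta(\delta^2)$ if $B+U\le2N_T$ and $\Theta(\delta)$ otherwise. In the first case, on compact sets of generic channels, ADMM with a projection step has loss $O(\delta^2)$ in the long run and eventually misses no target. In the second case that step can fail infinitely often. Restoring the quadratic order with continuous messages then takes exactly $U(B+U-2N_T-1)+1$ real numbers from each station within the slot. We also treat unequal cell loads.
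\end{abstract}

\begin{IEEEkeywords}
ADMM, back-haul signaling, dynamic optimization, lower bounds, multi-cell beam-forming.
\end{IEEEkeywords}

\section{Introduction}

Minimum power down-link beam-forming under SINR constraints is a convex problem \cite{Wiesel}, and in a multi-cell network it can be solved without collecting the channel state information (CSI) in one place. The known methods use up-link down-link duality \cite{Dahrouj}, dual decomposition \cite{Tolli}, primal decomposition \cite{Pennanen} or ADMM \cite{Shen,Joshi}. In most of them the stations negotiate how much interference each may cause. Such interference budgets also parametrize the Pareto boundary of the rate region \cite{Zhang}.

If the channel changes during the negotiation, the budgets are always somewhat out of date. Maros and Jald\'en \cite{MJ} proved that ADMM copes with this. On a compact set of feasible channels, one iteration per slot keeps the distance to the optimum and the SINR shortfall below any given tolerance, provided that the variation $\delta$ per slot is small enough. They accept a shortfall because the usual repair \cite{Tolli,Joshi}, a projection in which every station solves its own problem with frozen budgets, need not be feasible. They propose an SINR margin instead. A margin costs power, which raises two questions. How small can this cost be made by any distributed scheme, and when does the projection make the margin unnecessary?

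General results on dynamic optimization do not answer these questions. The works \cite{Ling,Simonetto,MJ2} give upper bounds for particular iterations, and the lower bound of \cite{Madden} concerns first-order methods for unconstrained problems. Distributed CSI has been studied in terms of degrees of freedom at high signal to noise ratio \cite{deKerret} and in the large system limit \cite{Lak}. To our knowledge, neither the optimal order of the loss in $\delta$ nor a sharp condition for the projection to succeed has been published.

We show that, for generic channels, both are decided by the numbers of antennas, cells and users. A station would like to absorb its own channel changes by steering its beams, so that the rest of the network notices nothing. With $U\le N_T$ users per cell it can do so if and only if
\[
B+U\le 2N_T .
\]
Zero forcing, by comparison, requires $BU\le N_T$. When the condition holds, a loss of order $\delta^2$ is attainable and optimal. When it fails, the loss is of order $\delta$ even if all past CSI is shared, so no choice of penalty, predictor or margin can remove the first-order loss from the scheme of \cite{MJ}. We also find the exact number of real values that must be sent before transmission to remove it.

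Several of our tools are borrowed. Counting the real numbers sent by a protocol through the rank of a derivative goes back to Abelson \cite{Abelson}. The use of the Borsuk--Ulam theorem against continuous encoders is standard in approximation theory \cite{DHM}. Comparing equations with unknowns is familiar from interference alignment \cite{Yetis}. Here, however, the direct comparison predicts the threshold $B\le 2N_T-1$, which is wrong for $U\ge2$. Optimal beam-formers are not in general position, and the main step of the proof is to compute the rank of the local constraints at the optimum.

Section~\ref{sec:form} gives the model and the two theorems. Section~\ref{sec:track} proves the first theorem under three assumptions on the channel, and Section~\ref{sec:gen} shows that almost every feasible channel satisfies them. Examples follow in Section~\ref{sec:ex} and conclusions in Section~\ref{sec:con}. The appendices contain the proofs of three auxiliary lemmas and of the second theorem.

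\section{Problem formulation}\label{sec:form}

There are $B\ge2$ stations with $N_T$ antennas each and $K$ single-antenna users. User $k$ is served by station $b(k)$ with the beam-former $w_k\in\mathbb C^{N_T}$, and has target $\gamma_k>0$ and noise variance $\sigma_k^2>0$. Station $b$ serves a set $\cU(b)$ of $U_b\ge1$ users, and $\cO(b)$ is the set of all other users. Its channel to user $j$ is $h_{bj}\in\mathbb C^{N_T}$. We collect its channels in $H_b$ and its beam-formers in $W_b$, and write $W_{-b}$ for the beam-formers of the other stations. Norms are Euclidean, and inequalities between vectors hold entry by entry.

Let $\theta_{jk}=1$ for $j\ne k$ and $\theta_{kk}=-1/\gamma_k$. Station $b$ affects the SINR constraints only through the vector $g_b\in\mathbb R^K$ with entries
\[
g_{bj}(W_b,H_b)\triangleq\sum_{k\in\cU(b)}\theta_{jk}|h_{bj}^Hw_k|^2 .
\]
With $\sigma\triangleq(\sigma_1^2,\ldots,\sigma_K^2)^T$, define the slack $s(W,H)\triangleq-\sigma-\sum_bg_b(W_b,H_b)$. If $I_j$ is the interference plus noise at user $j$, then
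\begin{equation}\label{eq:slack}
s_j=I_j\,(\mathrm{SINR}_j/\gamma_j-1).
\end{equation}
The beam-forming problem is therefore
\begin{equation}\label{eq:prob}
P^\star(H)\triangleq\min\{\|W\|^2: s(W,H)\ge0\}.
\end{equation}
We denote by $\cF$ the set of channels for which it is feasible. The phase of $w_k$ is immaterial, and we call $W$ \emph{normalized} if $h_{b(k)k}^Hw_k\ge0$ for all $k$. The \emph{loss} of $W$ is
\[
\ell(W,H)\triangleq\max\Big\{0,\ \|W\|^2-P^\star(H),\ \max_k\big(\gamma_k-\mathrm{SINR}_k(W,H)\big)\Big\}.
\]

We let every station know all past channels of the network, and restrict only the communication about the current channel.

\begin{definition}
Let $r=(r_1,\ldots,r_B)$ be nonnegative integers. Given $\delta$ and the past channels, an \emph{$r$-scheme} assigns to the current channel $H$ beam-formers $W(H)$ and messages $\mu_b(H)\in\mathbb R^{r_b}$, such that for every $b$:
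\begin{enumerate}
\item $\mu_b$ is continuous in $H_b$;
\item if $H$ and $H'$ differ only in $H_b$ and $\mu_b(H)=\mu_b(H')$, then $W_{-b}(H)=W_{-b}(H')$.
\end{enumerate}
\end{definition}

Thus $\mu_b$ lists the numbers that station $b$ sends before the beam-formers are chosen, possibly over several rounds, with a broadcast counted once. The map $W(\cdot)$ need not be continuous, so for $r=0$ there is no regularity requirement at all. If the previous channel is $\bar H\in\cF$, the smallest worst-case loss is
\[
L_r(\bar H,\delta)\triangleq\inf_{r\text{-schemes}}\ \sup_{\|H-\bar H\|\le\delta}\ell(W(H),H).
\]
This is defined for small $\delta$ because $\cF$ is open (Lemma~\ref{lem:kkt}). A lower bound on $L_r$ also bounds the worst-case limit superior of the loss along sequences with $\|H^{[i]}-H^{[i-1]}\|\le\delta$, since the channel may return to $\bar H$ in every second slot.

To describe the algorithm of \cite{MJ}, consider the local problem with budget $y_b\in\mathbb R^K$,
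\begin{equation}\label{eq:local}
f_b(y_b,H_b)\triangleq\min\{\|W_b\|^2: g_b(W_b,H_b)\le y_b\}.
\end{equation}
For $m\ne b(k)$, station $m$ keeps a copy $t_{mk}^{(m)}\ge0$ of the amplitude of its interference at user $k$, and station $b(k)$ keeps a copy $t_{mk}^{(b(k))}$. The vector $t$ of all copies defines the budgets
\[
y_{bj}(t)=\big(t_{bj}^{(b)}\big)^2\ \ (j\in\cO(b)),\qquad
y_{bk}(t)=-\sigma_k^2-\sum_{m\ne b}\big(t_{mk}^{(b)}\big)^2\ \ (k\in\cU(b)).
\]
The function $f(t,H)\triangleq\sum_bf_b(y_b(t),H_b)$ is convex in $t$, being the value of a second-order cone program. The copies agree when $t=E\tau$, where $E$ repeats each entry of $\tau$ twice. With a penalty $\rho>0$ and $E^T\nu^{[0]}=0$, the iteration is
\begin{equation}\label{eq:admm}
\begin{aligned}
t^{[i]}&=\arg\min_t\ f(t,H^{[i]})+(\nu^{[i-1]})^Tt+\tfrac\rho2\|t-E\tau^{[i-1]}\|^2,\\
\tau^{[i]}&=E^\dagger t^{[i]},\qquad \nu^{[i]}=\nu^{[i-1]}+\rho\,(t^{[i]}-E\tau^{[i]}).
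\end{aligned}
\end{equation}
In \cite{MJ} the stations transmit the beam-formers found in the first step, which precedes the exchange of $t^{[i]}$. This is a scheme with $r=0$. The \emph{projection} leaves \eqref{eq:admm} unchanged, but transmits the solutions of \eqref{eq:local} for the budgets $y_b(E\tau^{[i-1]})$ and the channel $H^{[i]}$. It also has $r=0$. These budgets sum to $-\sigma$, so all targets are met whenever the local problems are feasible.

Our results are expressed through the integers
\[
D_b\triangleq N_T^2-(N_T-U_b)_+^2,\qquad d_b\triangleq(K-U_b+1-D_b)_+,
\]
where $x_+=\max\{x,0\}$. They concern a set $\cR$ of \emph{regular} channels, which is defined in Section~\ref{sec:track}.

\begin{theorem}\label{thm:main}
The set $\cR\subseteq\cF$ is open, and $\cF\setminus\cR$ has Lebesgue measure zero. For every $\bar H\in\cR$ the following holds as $\delta\to0$.
\begin{itemize}
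\item[(a)] If $r_b<d_b$ for some $b$, then $L_r(\bar H,\delta)=\Theta(\delta)$.
\item[(b)] If $r_b\ge d_b$ for all $b$, then $L_r(\bar H,\delta)=O(\delta^2)$. If moreover $r_b<K$ and $U_b<D_m$ for some $b\ne m$, then $L_r(\bar H,\delta)=\Theta(\delta^2)$.
\item[(c)] If $d_b=0$ and $r_b\ge K$ for all $b$, then $L_r(\bar H,\delta)=O(\delta^4)$.
\end{itemize}
Each upper bound is attained by a scheme that meets all targets and uses at most one round of broadcasts. The implied constants depend on $\bar H$, the targets and the noise variances.
\end{theorem}

The condition $U_b<D_m$ holds whenever $d_m=0$. If all cells have $U\le N_T$ users, it holds whenever $N_T\ge2$, and
\[
d_b=\big(U(B+U-2N_T-1)+1\big)_+ ,
\]
which vanishes exactly when $B+U\le2N_T$. The same threshold governs the projection.

\begin{theorem}\label{thm:proj}
Fix $\rho>0$ and an initial point for \eqref{eq:admm}.
\begin{itemize}
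\item[(a)] Let $d_b=0$ for all $b$, and let $\cH\subset\cR$ be compact. There are $\delta_0,C>0$ with the following property. Along every sequence in $\cH$ with $\|H^{[i]}-H^{[i-1]}\|\le\delta\le\delta_0$, the projection is feasible for all large $i$, and the limit superior of its excess power is at most $C\delta^2$.
\item[(b)] Let $d_b>0$ for some $b$, and let $\cF\ne\emptyset$. There is a nonempty open set of channels $\bar H\in\cF$ with the following property. For every $\delta>0$, the projection is infeasible infinitely often along some sequence that takes only the values $\bar H$ and $H'$, where $H'\in\cF$ and $\|H'-\bar H\|\le\delta$.
\end{itemize}
\end{theorem}

\section{Tracking with few messages}\label{sec:track}

In this section we prove (a)--(c) of Theorem~\ref{thm:main} under three assumptions, which will be the definition of $\cR$. The letter $C$ denotes constants independent of $\delta$ and of the scheme. For $c\in\mathbb R^K$ put
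\[
S_k(c)\triangleq\sum_{j=1}^K\theta_{jk}c_j\,h_{b(k)j}h_{b(k)j}^H,\qquad\text{so that}\qquad c^Tg_b=\sum_{k\in\cU(b)}w_k^HS_k(c)w_k .
\]
For multipliers $\lambda\in\mathbb R^K$ let $Q_k\triangleq I+S_k(\lambda)$. The first lemma restates the known duality theory \cite{Wiesel,Dahrouj} in the form that we need. It is proved in Appendix~\ref{app:A}, together with the second.

\begin{lemma}\label{lem:kkt}
The set $\cF$ is open. For $H\in\cF$ the conditions
\begin{equation}\label{eq:kkt}
\lambda\ge0,\qquad Q_kw_k=0\ \text{ for all }k,\qquad s(W,H)=0
\end{equation}
have exactly one solution $(W^\star,\lambda)$ with $W^\star$ normalized. It is smooth in $H$, and $W^\star$ solves \eqref{eq:prob}. Moreover $\lambda>0$, each $Q_k$ is positive semidefinite with kernel $\mathbb Cw_k^\star$, and for all $W$
\begin{equation}\label{eq:gap}
\|W\|^2-P^\star(H)=\sum_k(w_k-w_k^\star)^HQ_k(w_k-w_k^\star)+\lambda^Ts(W,H).
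\end{equation}
\end{lemma}

\begin{lemma}\label{lem:stab}
For $H$ near a given $\bar H\in\cF$, every normalized $W$ with $\ell(W,H)\le\epsilon\le1$ satisfies $\|s(W,H)\|\le C\epsilon$ and $\|W-W^\star(H)\|^2\le C\epsilon$.
\end{lemma}

Let $M$ be the $K\times K$ matrix with entries $M_{jk}\triangleq-\theta_{jk}|h_{b(k)j}^Hw_k^\star|^2$. The rescaled beam-formers $\sqrt{p_k}\,w_k^\star$ have slack $Mp-\sigma$. In particular $M\mathbf 1=\sigma>0$, while the off-diagonal entries of $M$ are nonpositive. Hence $M$ and its principal submatrix $M_b$ on $\cU(b)$ are strictly diagonally dominant and have nonnegative inverses.

Write $y_b^\star(H)\triangleq g_b(W_b^\star(H),H_b)$, and let $J_b$ be the real derivative of $g_b$ with respect to $W_b$ at the optimum. The central object is
\[
\cN_b\triangleq(\operatorname{range}J_b)^\perp=\{c\in\mathbb R^K: S_k(c)w_k^\star=0\text{ for all }k\in\cU(b)\}.
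\]
It consists of the combinations of constraints that station $b$ cannot move to first order. Indeed, for $c\in\cN_b$,
\begin{equation}\label{eq:flat}
c^Tg_b(W_b,H_b)=\sum_{k\in\cU(b)}(w_k-w_k^\star)^HS_k(c)(w_k-w_k^\star).
\end{equation}
We define $\cR$ as the set of $H\in\cF$ that satisfy the following for every $b$.
\begin{itemize}
\item[(A1)] No entry of $y_b^\star$ is zero.
\item[(A2)] $\dim\cN_b=d_b$.
\item[(A3)] If $U_b<D_m$ for some $m\ne b$, then $\bigcap_{n\ne b}\cN_n=\{0\}$.
\end{itemize}
For the rest of the section we fix $\bar H\in\cR$. We write $\bar W=W^\star(\bar H)$ and $\bar y_b=y_b^\star(\bar H)$, and evaluate $M$, $J_b$ and $\cN_b$ at $\bar H$. We begin with the two lower bounds.

\begin{lemma}\label{lem:lin}
If $r_b<d_b$ for some $b$, then $L_r(\bar H,\delta)=\Omega(\delta)$.
\end{lemma}
\begin{proof}
For a unit vector $c\in\cN_b$, obtain $H(c)$ from $\bar H$ by multiplying each $\bar h_{bj}$ by $\sqrt{1+\eta c_j/\bar y_{bj}}$. Here $\eta=\kappa\delta$, and the constant $\kappa>0$ is so small that $\|H(c)-\bar H\|\le\delta$. The unit sphere of $\cN_b$ has dimension $d_b-1\ge r_b$. By the Borsuk--Ulam theorem, a continuous map from this sphere to $\mathbb R^{r_b}$ takes the same value at two antipodal points. Hence there is $c$ with $\mu_b(H(c))=\mu_b(H(-c))$.

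Let $W^\pm$ be the normalized outputs of the scheme at $H^\pm=H(\pm c)$, so that $W^+_{-b}=W^-_{-b}$. Let $\epsilon$ be the larger of the two losses. We may assume $\epsilon\le\delta$. The other stations contribute equally to both slacks, so Lemma~\ref{lem:stab} gives
\begin{equation}\label{eq:same}
\|g_b(W_b^+,H_b^+)-g_b(W_b^-,H_b^-)\|=\|s(W^+,H^+)-s(W^-,H^-)\|\le C\epsilon .
\end{equation}
Lemmas~\ref{lem:kkt} and \ref{lem:stab} also give $\|W^\pm-\bar W\|^2\le C(\epsilon+\delta^2)$. By the definition of $H^\pm$ and \eqref{eq:flat},
\begin{align*}
c^Tg_b(W_b^\pm,H_b^\pm)&=c^Tg_b(W_b^\pm,\bar H_b)\pm\eta\sum_jc_j^2\,\frac{g_{bj}(W_b^\pm,\bar H_b)}{\bar y_{bj}}\\
&=O(\epsilon+\delta^2)\pm\eta\big(1+O(\sqrt\delta)\big).
\end{align*}
Subtracting the two identities and using \eqref{eq:same} yields $2\kappa\delta\le C(\epsilon+\delta^{3/2})$, which proves the claim.
\end{proof}

\begin{lemma}\label{lem:quad}
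If $r_b<K$ and $U_b<D_m$ for some $b\ne m$, then $L_r(\bar H,\delta)=\Omega(\delta^2)$.
\end{lemma}
\begin{proof}
Let $\bar\lambda$ and $\bar Q_k$ be the values at $\bar H$. For small $x\in\mathbb R^K$ define $H(x)$ by changing only the channels of station $b$:
\[
h_{bj}(x)=\sqrt{1+x_j}\;T\bar h_{bj},\qquad T=\Big(I-\sum_{j\in\cO(b)}\bar\lambda_jx_j\bar h_{bj}\bar h_{bj}^H\Big)^{-1/2}.
\]
We first show that $x\mapsto W_{-b}^\star(H(x))$ has an injective derivative at $0$. A dot denotes a directional derivative at $0$.

Suppose that $x$ is supported on $\cO(b)$. With the multipliers $\bar\lambda$ we then have $Q_k=T\bar Q_kT$ for $k\in\cU(b)$, and $Q_k=\bar Q_k$ otherwise. So \eqref{eq:kkt} holds with $\lambda=\bar\lambda$, with $w_k=\sqrt{p_k}\,T^{-1}\bar w_k$ on $\cU(b)$ and with $w_k=\sqrt{p_k}\,\bar w_k$ elsewhere, where $p$ is close to $\mathbf 1$ and solves
\[
(Mp)_j+x_j\sum_{k\in\cU(b)}M_{jk}p_k=\sigma_j^2\quad\text{for all }j.
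\]
In these directions, therefore,
\begin{equation}\label{eq:dirs}
\dot\lambda=0,\qquad (M\dot p)_j=x_j\bar y_{bj}.
\end{equation}

Now let $x$ be any direction with $\dot W_{-b}^\star=0$. Differentiating $Q_kw_k^\star=0$ for $k\in\cO(b)$ shows that $\dot\lambda\in\cN_n$ for all $n\ne b$, so $\dot\lambda=0$ by (A3). Split $x=x'+x''$ into parts supported on $\cU(b)$ and $\cO(b)$. By \eqref{eq:dirs}, $\dot\lambda$ also vanishes along $x'$. Differentiating $w_k^{\star H}Q_kw_k^\star=0$ along $x'$ then gives $\sum_{j\in\cU(b)}M_{jk}\bar\lambda_jx_j=0$ for all $k\in\cU(b)$. Since $M_b$ is invertible, $x'=0$. Thus \eqref{eq:dirs} applies to $x$, and $\dot p$ vanishes on $\cO(b)$. The rows $j\in\cU(b)$ of \eqref{eq:dirs} give $\dot p=0$ on $\cU(b)$ too. The remaining rows give $x=0$ by (A1), which proves injectivity.

Apply the Borsuk--Ulam theorem on the sphere $\|x\|=\kappa\delta$, with $\kappa>0$ so small that $\|H(x)-\bar H\|\le\delta$. As $r_b\le K-1$, there is $x$ for which the scheme returns the same $W_{-b}$ at $H(x)$ and $H(-x)$. The optimal values of $W_{-b}$ at these channels are $\Omega(\delta)$ apart. One of the two normalized outputs is therefore $\Omega(\delta)$ from its optimum, and its loss is $\Omega(\delta^2)$ by Lemma~\ref{lem:stab}.
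\end{proof}

For the upper bounds we need one more lemma, also proved in Appendix~\ref{app:A}.

\begin{lemma}\label{lem:budget}
Let $d_b=0$ for all $b$. For $(y,H)$ near $(\bar y,\bar H)$, each problem \eqref{eq:local} has a solution that makes all its constraints tight, and $f_b$ is smooth. If also $\sum_by_b=-\sigma$, then $\sum_bf_b(y_b,H_b)\le P^\star(H)+C\|y-y^\star(H)\|^2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)--(c)]
The lower bounds are Lemmas~\ref{lem:lin} and \ref{lem:quad}. We give a scheme for each upper bound.

(a) Transmit $\sqrt{1+\kappa\delta}\,\bar W$. The slack is $(1+\kappa\delta)(\sigma+O(\delta))-\sigma$, which is nonnegative for a large constant $\kappa$ and small $\delta$. The excess power is $O(\delta)$.

(b) Station $b$ computes $e_b=g_b(\bar W_b,H_b)-\bar y_b=O(\delta)$ and broadcasts its orthogonal projection $\Pi_be_b$ onto $\cN_b$. By (A2) this takes $d_b$ numbers. It cancels the rest of $e_b$ with the correction $X_b=-J_b^\dagger e_b$, which satisfies $J_bX_b=\Pi_be_b-e_b$. Let $x_k$ be the columns of these corrections. All stations compute $p$ and transmit $w_k$, where
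\[
p=M^{-1}\Big(\sum_b\Pi_be_b+\kappa\delta^2\mathbf 1\Big),\qquad w_k=\sqrt{1+p_k}\,(\bar w_k+x_k).
\]
By Taylor's theorem the slack equals $-\sum_b(e_b+J_bX_b)+Mp=\kappa\delta^2\mathbf 1$ up to an error of at most $C_1(\delta+\kappa\delta^2)^2$, where $C_1$ does not depend on $\kappa$ as long as $\kappa\delta\le1$. With $\kappa=4C_1$ and small $\delta$ we get $0\le s\le2\kappa\delta^2\mathbf 1$. Since $W-W^\star(H)=O(\delta)$, the excess power is $O(\delta^2)$ by \eqref{eq:gap}.

(c) Let a dot denote the derivative of the optimum in a direction that changes only $H_b$. For $k\in\cO(b)$ we have $Q_k\dot w_k+S_k(\dot\lambda)\bar w_k=0$. Multiplying by $\dot w_k^H$, taking real parts and using $\sum_m\dot y_m=0$ gives
\[
\sum_{k\in\cO(b)}\dot w_k^HQ_k\dot w_k=-\tfrac12\dot\lambda^T\sum_{m\ne b}\dot y_m=\tfrac12\dot\lambda^T\dot y_b .
\]
Suppose that $\dot y_b=0$. Then $\dot w_k=\frac12q_k\bar w_k$ on $\cO(b)$, with $q_k$ real by normalization. Setting $q_k=0$ on $\cU(b)$, we get $Mq=-\sum_{m\ne b}\dot y_m=0$. So $q=0$ and every $\dot y_m$ vanishes. It follows that the whole of $\dot y$ is a linear function of $\dot y_b\in\mathbb R^K$.

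Each station $b$ broadcasts $\dot y_b$ for the direction $H_b-\bar H_b$. All stations can then form the first-order Taylor approximation $y$ of $y^\star(H)$. It satisfies $\sum_by_b=-\sigma$ and $y-y^\star(H)=O(\delta^2)$. They solve \eqref{eq:local}, and Lemma~\ref{lem:budget} bounds the excess power by $O(\delta^4)$.
\end{proof}

\section{Genericity analysis}\label{sec:gen}

It remains to show that $\cR$ is open and has full measure in $\cF$. The spaces $\cN_b$ are defined at the optimum, which depends on all channels of the network, so we cannot treat beam-formers and channels as independent. We first eliminate the beam-formers, and then remove the multipliers by a change of variables. Let $F_b$ be the matrix with columns $h_{bk}$, $k\in\cU(b)$, and put
\[
R_b\triangleq I+\sum_{j\in\cO(b)}\lambda_jh_{bj}h_{bj}^H,\qquad Y_b\triangleq R_b^{-1}F_b .
\]

\begin{lemma}\label{lem:null}
Let $H\in\cF$ and $a\in\mathbb R^K$, and put $c_j=\lambda_ja_j$. Then $c\in\cN_b$ if, for some real $a_0$,
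\begin{equation}\label{eq:sys}
a_k=a_0\ \text{ for all }k\in\cU(b),\qquad \sum_{j\in\cO(b)}(a_j-a_0)\lambda_jh_{bj}h_{bj}^HY_b=a_0Y_b .
\end{equation}
In particular, $\dim\cN_b\ge d_b$. If $F_b^HY_b$ has no zero entry, then every element of $\cN_b$ arises in this way.
\end{lemma}
\begin{proof}
We drop the index $b$ from matrices and channels, and write $W=W_b^\star$. Let $\Lambda$ and $\Xi$ be the diagonal matrices with entries $\lambda_k$ and $a_k$, $k\in\cU(b)$. Put $A=R+F\Lambda F^H$ and $G=\sum_{j=1}^Kc_jh_jh_j^H$. The equations $Q_kw_k=0$ and $S_k(c)w_k=0$ read
\[
Aw_k=\lambda_k(1+\gamma_k^{-1})(h_k^Hw_k)h_k,\qquad Gw_k=c_k(1+\gamma_k^{-1})(h_k^Hw_k)h_k .
\]
The first gives $AW=F\Sigma$ for a positive diagonal matrix $\Sigma$. Comparing the two, $c\in\cN_b$ if and only if
\begin{equation}\label{eq:pencil}
GW=AW\Xi .
\end{equation}
The matrices $W$ and $F$ have the same rank, and $RW=F(\Sigma-\Lambda F^HW)$. Hence $W$ and $Y$ have the same column space. For $\Xi=a_0I$, equation \eqref{eq:pencil} is therefore equivalent to $(G-a_0A)Y=0$, which is \eqref{eq:sys}.

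The matrix equation in \eqref{eq:sys} has $K-U_b+1$ real unknowns and takes values in the real space $\{XY:X=X^H\}$. The Hermitian matrices with $XY=0$ form a space of dimension $(N_T-\operatorname{rank}Y)^2$. So the space of values has dimension $N_T^2-(N_T-\operatorname{rank}Y)^2\le D_b$, and $\dim\cN_b\ge d_b$.

Conversely, \eqref{eq:pencil} implies that $W^HAW\Xi$ is Hermitian. Thus $\Xi$ commutes with $W^HAW=\Sigma F^HA^{-1}F\Sigma$. With $\Gamma=F^HY$, the matrix inversion lemma gives
\[
F^HA^{-1}F=\Lambda^{-1}-\Lambda^{-1}(\Lambda^{-1}+\Gamma)^{-1}\Lambda^{-1}.
\]
Diagonal matrices commute with each other, so $\Xi$ commutes with $\Gamma$. If $\Gamma$ has no zero entry, $\Xi$ must be a multiple of $I$.
\end{proof}

\begin{lemma}\label{lem:gen}
The set $\cR$ is open, and $\cF\setminus\cR$ has measure zero.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:null}, (A2) says that $\operatorname{rank}J_b\ge K-d_b$. The conclusion of (A3) says that the maps $J_n$, $n\ne b$, jointly have rank $K$. These conditions and (A1) are open by Lemma~\ref{lem:kkt}.

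Define $Z=\Phi(H)$ on $\cF$ by
\[
z_{bj}=\sqrt{\lambda_j(H)}\,h_{bj}\ \ (j\in\cO(b)),\qquad z_{bk}=h_{bk}\ \ (k\in\cU(b)).
\]
The matrices $F_b$, $R_b$, $Y_b$ and the coefficients of \eqref{eq:sys} depend only on $Z$. They are defined for arbitrary $Z$, and are rational in its real and imaginary parts. Consider the following conditions on $Z$, for each $b$.
\begin{itemize}
\item[(G1)] $z_{bj}^HR_b^{-1}z_{bk}\ne0$ for all $j$ and all $k\in\cU(b)$.
\item[(G2)] The matrices $Y_b$ and $z_{bj}z_{bj}^HY_b$, $j\in\cO(b)$, span a real space of dimension at least $\min\{K-U_b+1,D_b\}$.
\item[(G3)] If $U_b<D_m$ for some $m\ne b$, then $a=0$ is the only common solution of the systems \eqref{eq:sys} of the stations other than $b$.
\end{itemize}
Condition (G1) gives $h_{bj}^HW_b^\star\ne0$, and so $y_{bj}^\star>0$, for $j\in\cO(b)$. For $k\in\cU(b)$ we always have $y_{bk}^\star\le-\sigma_k^2$. Thus (G1) implies (A1). It also makes \eqref{eq:sys} a complete description of $\cN_b$, and then (G2) and (G3) imply (A2) and (A3).

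Each of the conditions can be written as the nonvanishing of a real polynomial in $Z$, by using minors and clearing denominators. We check that none of these polynomials is identically zero.

For (G1), take all $z_{bj}$ equal to one nonzero vector. For (G2), choose $Y_b$ of rank $\min\{U_b,N_T\}$. The matrices $zz^H$ span the Hermitian matrices, so $Y_b$ can be completed to a basis of the $D_b$-dimensional space $\{XY_b:X=X^H\}$ by matrices $zz^HY_b$. Use as many of these vectors $z$ as possible for the $z_{bj}$, $j\in\cO(b)$, set any remaining ones to zero, and put $F_b=R_bY_b$. For (G3), carry out this construction at station $m$ using only the users $j\in\cU(b)$. Set all other cross vectors in the network to zero, and take the remaining direct vectors nonzero. Since $U_b+1\le D_m$, the system of station $m$ forces $a=0$ on $\cU(m)\cup\cU(b)$. The system of any further station $n$ forces $a=0$ on $\cU(n)$.

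Hence $\Phi$ maps $\cF\setminus\cR$ into a proper real algebraic set $\mathcal Z$. We next show that $\Phi$ is injective. Suppose that $\Phi(H)=\Phi(H')$, and mark the quantities belonging to $H'$ with a prime. For $k\in\cU(b)$, the matrices $Q_k$ and $Q_k'$ differ only through the multipliers of the users in $\cU(b)$. Therefore
\[
0\le w_k^{\star H}Q_k'w_k^\star=w_k^{\star H}(Q_k'-Q_k)w_k^\star=\sum_{j\in\cU(b)}M_{jk}(\lambda_j-\lambda_j').
\]
Since $M_b^{-1}$ is nonnegative, $\lambda\ge\lambda'$ on every $\cU(b)$. By symmetry $\lambda=\lambda'$, and so $H=H'$.

Finally, $\Phi$ is semi-algebraic by \eqref{eq:kkt} and the Tarski--Seidenberg theorem. An injective semi-algebraic map preserves the dimension of semi-algebraic sets \cite[Theorem~2.8.8]{BCR}. So $\Phi^{-1}(\mathcal Z)$ has lower dimension than the space of channels, and has measure zero.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. Theorem~\ref{thm:proj} is proved in Appendix~\ref{app:B}.

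\section{Examples}\label{sec:ex}

The obstruction is easiest to see with two single-antenna stations and one user each. The ratio $g_{12}/g_{11}=-\gamma_1|h_{12}|^2/|h_{11}|^2$ does not depend on the beam-former. Station 1 therefore cannot hide a change in this ratio. It must report one number, in agreement with $d_1=1$, or the network suffers a first-order loss.

The experiments in \cite{MJ} use $N_T=4$, $U=2$ and $B=2$. These values are below the threshold, so on compact sets of regular channels and for small $\delta$, the projection eventually removes the SINR violations at a cost of $O(\delta^2)$. With the same stations this remains true for up to six cells, although zero forcing is generically possible for only two.

With seven such cells, a station has $U(2N_T-1)=14$ real parameters apart from phases, and it faces $K=14$ constraints. Counting suggests that it can still absorb its channel changes. However, $D_b=12$ and $d_b=1$. At almost every feasible channel, every scheme with $r=0$ has worst-case loss $\Omega(\delta)$. This includes ADMM, whose $24$ values per station are exchanged after the beam-formers are chosen. One value per station, broadcast beforehand, lowers the optimal loss to $\Theta(\delta^2)$, and raising this to $13$ values does not change the order.

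\section{Conclusions}\label{sec:con}

For generic, slowly varying channels, the integers $d_b$ determine how far the tracking guarantee of \cite{MJ} can be improved. If they all vanish, the SINR shortfall can be removed at a quadratic cost in power, and this order is optimal without communication inside the slot. Otherwise a first-order loss is unavoidable unless every station $b$ sends $d_b$ numbers before transmitting.

The results are asymptotic in $\delta$ for a fixed network, and we have not estimated the constants. The lower bounds concern deterministic schemes with continuous messages, and the schemes in Theorem~\ref{thm:main} use the previous CSI of the whole network. When every station may send $K$ or more numbers, we have given only upper bounds.

\appendices
\section{}\label{app:A}

\begin{proof}[Proof of Lemma~\ref{lem:kkt}]
Problem \eqref{eq:prob} has a minimizer because its feasible set is closed and nonempty. Along the direction $W$, each $s_j$ has derivative $2(s_j+\sigma_j^2)>0$, so the Mangasarian--Fromovitz condition holds. Hence there is $\lambda\ge0$ with $Q_kw_k=0$ and $\lambda_ks_k=0$. If $\lambda_k=0$, then $Q_k\succ0$ and $w_k=0$, which is infeasible. Thus $\lambda>0$ and \eqref{eq:kkt} holds.

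Let $(W^\star,\lambda)$ be any normalized solution of \eqref{eq:kkt}. Since $h_{b(k)k}^Hw_k^\star>0$, every $w_k$ can be written as $\alpha_kw_k^\star+v_k$ with $h_{b(k)k}^Hv_k=0$. The only negative term of $Q_k$ vanishes on $v_k$, so
\begin{equation}\label{eq:coer}
w_k^HQ_kw_k=v_k^HQ_kv_k\ge\|v_k\|^2 .
\end{equation}
Thus $Q_k\succeq0$, with kernel $\mathbb Cw_k^\star$. The definitions give $\|W\|^2-\lambda^T\sigma=\sum_kw_k^HQ_kw_k+\lambda^Ts$ for all $W$. This shows that $W^\star$ is optimal, that $P^\star=\lambda^T\sigma$, and that \eqref{eq:gap} holds. As above $\lambda>0$, so any normalized minimizer has $v_k=0$ and $s=0$. The invertibility of $M$ then gives $\alpha_k=1$. The multipliers are unique because $w_k^{\star H}Q_kw_k^\star=0$ reads $(M^T\lambda)_k=\|w_k^\star\|^2$.

For smoothness, put $\phi_k(\lambda,H)=\min\{u^HQ_ku:h_{b(k)k}^Hu=1\}$ for $\lambda>0$. The objective is strongly convex on this hyperplane. So $\phi_k$ and the minimizer $u_k(\lambda,H)$ are smooth, and $Q_ku_k=\phi_kh_{b(k)k}$. At the optimum $\phi_k=0$ and $\partial\phi_k/\partial\lambda_j=-M_{jk}/|h_{b(k)k}^Hw_k^\star|^2$. By the implicit function theorem, $\phi=0$ has a smooth positive solution $\lambda$ for all nearby channels. For $w_k=\sqrt{p_k}\,u_k$, the condition $s=0$ is a nonsingular linear system in $p$, whose solution is smooth and remains positive. This solves \eqref{eq:kkt} smoothly in a neighborhood, which also shows that $\cF$ is open.
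\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
Since $\|W\|^2\le P^\star(H)+1$, \eqref{eq:slack} gives $s_j\ge-C\epsilon$. Decompose $w_k=\alpha_kw_k^\star+v_k$ as above. Normalization gives $\alpha_k\ge0$. By \eqref{eq:gap} and \eqref{eq:coer}, $\sum_k\|v_k\|^2+\lambda^Ts\le\epsilon$. The entries of $\lambda$ are locally bounded above and away from zero, so $\|s\|\le C\epsilon$ and $\|v_k\|^2\le C\epsilon$. With $p_k=\alpha_k^2$ we have $s=M(p-\mathbf 1)+O(\sqrt\epsilon)$. Hence $|\alpha_k-1|\le|p_k-1|\le C\sqrt\epsilon$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:budget}]
Fix $b$ and set $w_k=\sqrt{p_k}\,u_k(\lambda,H)$ for $k\in\cU(b)$. Consider the $U_b+K$ equations
\[
\phi_k(\lambda,H)=0\ \ (k\in\cU(b)),\qquad g_b(W_b,H_b)=y_b
\]
in the $U_b+K$ unknowns $(p,\lambda)$. The optimum solves them at $(\bar y_b,\bar H_b)$. A vector $(\dot p,\dot\lambda)$ in the kernel of the Jacobian satisfies $Q_k\dot w_k+S_k(\dot\lambda)\bar w_k=0$ and $J_b\dot W_b=0$. Hence
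\[
\sum_{k\in\cU(b)}\dot w_k^HQ_k\dot w_k=-\tfrac12\dot\lambda^TJ_b\dot W_b=0 .
\]
This gives $Q_k\dot w_k=0$, and so $\dot\lambda\in\cN_b=\{0\}$. Only the powers then vary, and the invertibility of $M_b$ gives $\dot p=0$.

The implicit function theorem now yields a smooth local solution with $\lambda>0$ and $Q_kw_k=0$. As in \eqref{eq:coer}, $Q_k\succeq0$. Every $W_b'$ that is feasible in \eqref{eq:local} therefore satisfies
\[
\|W_b'\|^2\ge-\lambda^Tg_b(W_b',H_b)\ge-\lambda^Ty_b=\|W_b\|^2 .
\]
So the local solution is optimal and $f_b$ is smooth. On the affine set $\sum_by_b=-\sigma$, the function $\sum_bf_b$ is at least $P^\star(H)$, with equality at $y^\star(H)$. Its derivative along this set vanishes there, and Taylor's theorem gives the last claim.
\end{proof}

\section{}\label{app:B}

Let $\tau^\star(H)$ be the optimal interference amplitudes, $\tau_{mk}^\star=\|h_{mk}^HW_m^\star\|$, and let $\nu^\star(H)$ be the optimal multiplier of $t=E\tau$. Define $V_i^-$ and $V_i^+$ as the values of
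\[
\rho^{-1}\|\nu-\nu^\star(H^{[i]})\|^2+\rho\|E(\tau-\tau^\star(H^{[i]}))\|^2
\]
at the iterates $i-1$ and $i$, respectively. We use two published facts. The first is the standard ADMM inequality \cite[Appendix~A]{Boyd},
\begin{equation}\label{eq:boyd}
V_i^--V_i^+\ge\Delta_i\triangleq\rho\|t^{[i]}-E\tau^{[i]}\|^2+\rho\|E(\tau^{[i]}-\tau^{[i-1]})\|^2 .
\end{equation}
The second is \cite[Lemma~2 and Section~IV]{MJ}. Given a compact subset of $\cF$, an initial point and $v>0$, there is $\delta_0>0$ such that $\limsup_iV_i^-\le v$ along all sequences in that set with steps of at most $\delta_0$. In particular, $\tau^{[i]}\to\tau^\star$ on a constant channel.

\begin{proof}[Proof of Theorem~\ref{thm:proj}(a)]
By (A1) we have $\tau^\star>0$. By Lemma~\ref{lem:budget}, $f$ is smooth near the compact set $\{(E\tau^\star(H),H):H\in\cH\}$. Hence $\tau^\star$ and $\nu^\star=-\nabla f(E\tau^\star)$ are smooth near $\cH$ and Lipschitz on it. Here and below, derivatives of $f$ are taken in $t$.

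For $\tau$ near $\tau^\star$, the projected beam-formers $W$ meet their budgets with equality, so $\tau_{mk}=\|h_{mk}^HW_m\|$. Lemma~\ref{lem:stab} gives
\[
\|\tau-\tau^\star\|^2\le C\|W-W^\star\|^2\le C\big(f(E\tau,H)-P^\star(H)\big).
\]
Thus $E^T\nabla^2f(E\tau^\star)E$ is positive definite, uniformly on $\cH$ by compactness.

We now use the usual error bound argument. Choose $\delta_0$ so that $V_i^-$ is eventually small. By \eqref{eq:boyd}, the points $E\tau^{[i-1]}$, $E\tau^{[i]}$ and $t^{[i]}$ then lie in a small ball around $E\tau^\star(H^{[i]})$ on which $f$ is smooth. The first step of \eqref{eq:admm} gives
\[
\nabla f(t^{[i]})+\nu^{[i]}+\rho E(\tau^{[i]}-\tau^{[i-1]})=0,
\]
and therefore $\|\nabla f(E\tau^{[i]})+\nu^{[i]}\|\le C\sqrt{\Delta_i}$. Multiplying by $E^T$, and using $E^T\nu^{[i]}=0$ and the definiteness above, we get $\|\tau^{[i]}-\tau^\star\|\le C\sqrt{\Delta_i}$. Consequently $\|\nu^{[i]}-\nu^\star\|\le C\sqrt{\Delta_i}$ as well. So $V_i^+\le C(V_i^--V_i^+)$, that is, $V_i^+\le q^2V_i^-$ for a constant $q<1$.

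It follows that $(V_{i+1}^-)^{1/2}\le q\,(V_i^-)^{1/2}+C\delta$ for large $i$, and hence $\limsup_iV_i^-\le C\delta^2$. By Lemma~\ref{lem:budget}, the projection is feasible for large $i$ and has excess power at most $CV_i^-$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:proj}(b)]
We first construct an open set of channels on which $\cN_b$ contains a positive vector. Since $\cF$ is open and nonempty, it contains a channel at which $F_b$ has full rank. Setting all cross channels to zero keeps it feasible. Let $\mathcal S$ be the column space of $F_b$.

As $d_b>0$, we have $|\cO(b)|\ge D_b$. So there are vectors $\psi_j$, $j\in\cO(b)$, such that every Hermitian matrix agrees on $\mathcal S$ with a real combination of the $\psi_j\psi_j^H$. These vectors must span $\mathbb C^{N_T}$, so $\Psi=\sum_j\psi_j\psi_j^H$ is invertible. Let $T$ be $\Psi^{-1/2}$ multiplied on the left by a unitary matrix that maps $\Psi^{1/2}\mathcal S$ onto $\mathcal S$. Then $T^H\mathcal S=\mathcal S$. The vectors $\chi_j=T\psi_j$ therefore have the same spanning property, and in addition $\sum_j\chi_j\chi_j^H=I$.

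Set $h_{bj}=\alpha\chi_j$ for $j\in\cO(b)$. For small $\alpha>0$ the channel is feasible and $Y_b$ is close to $F_b$. The linear map
\[
\beta\mapsto\sum_{j\in\cO(b)}\beta_jh_{bj}h_{bj}^HY_b
\]
then has the maximal rank $D_b$, and it sends $\alpha^{-2}\mathbf 1$ to $Y_b$. At all nearby channels its rank is still $D_b$, so its range contains $Y_b$ and its pseudo-inverse is continuous. Hence $Y_b$ has a positive preimage $\beta$ on an open set of channels. By Lemma~\ref{lem:null} with $a_0=1$, the positive vector $c$ equal to $\lambda$ on $\cU(b)$ and to $\lambda+\beta$ on $\cO(b)$ lies in $\cN_b$.

Fix $\bar H$ in this open set. The argument of \eqref{eq:coer} gives $S_k(c)\succeq0$ for $k\in\cU(b)$. By \eqref{eq:flat}, $c^Tg_b(W_b,\bar H_b)\ge0$ for all $W_b$, and $c^T\bar y_b=0$. Obtain $H'$ by multiplying the cross channels of station $b$ by $\sqrt{1+\eta}$, with $\eta>0$ so small that $H'\in\cF$ and $\|H'-\bar H\|\le\delta$. If \eqref{eq:local} is feasible at $(y_b,H_b')$, then
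\begin{equation}\label{eq:cert}
0\le c^Ty_b-\frac{\eta}{1+\eta}\sum_{j\in\cO(b)}c_jy_{bj}.
\end{equation}
Since $\sum_{j\in\cO(b)}c_j\bar y_{bj}=-\sum_{k\in\cU(b)}c_k\bar y_{bk}>0$, inequality \eqref{eq:cert} fails on a neighborhood of $\bar y_b$.

Hold the channel at $\bar H$ until $y_b(E\tau^{[i-1]})$ enters this neighborhood, which takes finitely many slots. Then set $H^{[i]}=H'$, so that the projection in slot $i$ is infeasible. Returning to $\bar H$ and repeating gives the required sequence.
\end{proof}

\end{document}
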